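# Strong approximation for time series with growing dimension: the sharp cost of stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the Gaussian coupling of Li and Liao (2020) for sums of $n$ martingale differences in $\mathbb R^m$. Their error bound contains the term $(mr)^{1/2}$, where $r$ measures the fluctuation of the cumulative conditional covariance. Suppose that the unconditional covariances are well conditioned and that the fluctuation over the last fraction $s$ of the sample is at most $rs^\theta$ in root mean square. We replace that term by $m^{1/2}r^{1/(2-2\theta)}$, $m^{1/2}r\sqrt{\log(e/r)}$ or $m^{1/2}r$ according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$. None of the three can be improved in mean square. For nondegenerate mixingales with bounded fourth moments, mixingale cross products and coefficients satisfying $\sum s^{1/2}\psi_s<\infty$, the whole error is $O(m\sqrt{\log n/n})$, which is optimal up to the logarithm. For martingales with more than four conditional moments and a spectral bound on the fluctuation, the construction controls the error in every norm. Confidence bands for series regression serve as an illustration.

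*JEL classification:* C14, C22

*Keywords:* Martingale difference, Mixingale, Series estimation, Stochastic volatility, Strong approximation

## 1. Introduction

Uniform inference with series estimators requires a Gaussian approximation for a sum of random vectors whose dimension grows with the sample size. With independent data, the usual tool is the coupling of Yurinskii (1978); see Belloni et al. (2015). Li and Liao (2020) brought this tool to time series. For a normalized sum $S_n$ of martingale differences $X_t\in\mathbb R^m$, their Theorem 1 gives a Gaussian vector $\widetilde S_n$ with the same covariance and
$$\|S_n-\widetilde S_n\|=O_p\big((mr_n)^{1/2}+(B_nm)^{1/3}\big).\tag{1.1}$$
Here $B_n=\sum_t\mathbb E\|X_t\|^3$, and $r_n$ bounds the deviation of the cumulative conditional covariance from its mean.

The first term in (1.1) is due to stochastic volatility. Even with weakly dependent volatility, it is typically at least of order $m^{3/4}n^{-1/4}$. The second is typically of order $m^{5/6}n^{-1/6}$, so the bound vanishes only if $m^5=o(n)$. For independent vectors with bounded coordinates, the optimal error is of order $mn^{-1/2}$.

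Our main contribution (Section 2) is to determine the cost of stochastic volatility in terms of its timing. A covariance shock that arrives early can be offset by rescaling the later observations very slightly. Only shocks near the end of the sample incur the square root in (1.1). Theorem 1 quantifies this for arrays with well-conditioned unconditional covariances whose fluctuation over terminal windows follows a power law. Theorem 2 shows that the volatility term in Theorem 1 has the exact worst-case order, in mean square, in every dimension and for every exponent $\theta\in[0,1)$. With weakly dependent volatility and bounded fourth moments, the total error is $O(m\sqrt{\log(n/m)/n})$ when $m=o(n)$.

Under conditional moments of order $q>4$ and a spectral version of the volatility condition, the same construction controls the error in every norm (Theorem 3). For local bases, martingale difference errors and geometric $\beta$-mixing, this justifies undersmoothed uniform bands when $m^{q/(q-2)}(\log n)^6=o(n)$ (Theorem 4). Section 3 extends the Euclidean rate to nondegenerate mixingales with four moments, using conditions of the kind that Li and Liao impose for covariance estimation.

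Several lines of work are related to ours. Cattaneo et al. (2025), building on Belloni and Oliveira (2018), extend (1.1) to $\ell^p$ norms and singular covariances. Fang, Koike and Su (2026) prove Wasserstein versions. In these couplings the covariance fluctuation enters with a power of at most one half. That its timing matters is known for scalar martingales; see Dedecker et al. (2009, 2022).

The closest multivariate result is that of Bonis (2026), who measures volatility by the successive revisions in the forecast of the remaining covariance. His bound covers all Wasserstein orders and can reach $n^{-1/2}\log n$ in fixed dimension. It adds the errors from individual dates by the triangle inequality. When the coordinates of the increments are of order $n^{-1/2}$ and the entries of the revisions are of order $n^{-1}$, his volatility term $M_2$ is at least of order $m^{3/2}n^{-1/2}$. Our errors add in squares, which yields linear dependence on $m$.

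Other results use more structure. For independent summands, see Zhai (2018), Eldan et al. (2020), Fang, Su, Wang and Wang (2026) and the survey in Cattaneo et al. (2026). Zhang and Xie (2026) treat martingales generated by Markov chains. Mies and Steland (2023) and Liu et al. (2025) treat functions of independent innovations under physical dependence. The latter obtain nearly optimal Wasserstein rates when tails are light and dependence is weak, without requiring nondegeneracy. We do require nondegeneracy, but we need no Markov or innovation representation, and four moments suffice.

Our proofs borrow several devices. Embedding a martingale in Brownian motion is classical (Hall and Heyde, 1980), and its use in high dimensions, including integration against projections, follows Eldan et al. (2020). Stopping a martingale and completing its covariance with Gaussian noise appears in Bolthausen (1982) and Li and Liao (2020). Lower bounds built from position-dependent increments go back to Bolthausen (1982); see also Mourrat (2013). The additional ingredient here is a matrix feedback rule operating on blocks of geometrically decreasing length.

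Section 2 treats martingales, Section 3 treats mixingales and Section 4 concludes. The Appendix contains the proofs.

*Notations.* We write $\|A\|$, $\|A\|_S$ and $\|A\|_*$ for the Frobenius, spectral and nuclear norms, and $\|A\|_\infty$ for the largest absolute row sum. The identity matrix is $\mathrm{Id}$, and $\preceq$ is the positive semidefinite order. For a scalar random variable, $\|\cdot\|_p$ is the $L_p$ norm. Positive constants $c,C$ may change from line to line and depend only on the fixed constants in the assumptions. Couplings are defined on an extension of the probability space.

## 2. Baseline results for martingales

Section 2.1 presents the coupling, and Section 2.2 shows that its volatility term is sharp. Section 2.3 turns to general norms, which Section 2.4 applies to series regression.

### 2.1. Strong approximation with stochastic volatility

Let $(X_t)_{1\le t\le n}$ be square-integrable martingale differences in $\mathbb R^m$ for a filtration $(\mathcal F_t)$. The variables, the filtration and $m$ may all depend on $n$. Put $V_t=\mathbb E[X_tX_t^\top|\mathcal F_{t-1}]$. For an interval $I$ of dates, define
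$$S(I)=\sum_{t\in I}X_t,\qquad \Sigma(I)=\operatorname{Var}(S(I)),\qquad \Omega(I)=\sum_{t\in I}(V_t-\mathbb EV_t).$$
We write $S_n$ and $\Sigma_n$ when $I=\{1,\dots,n\}$, and $\Omega_\ell$ for $\Omega(I)$ when $I$ consists of the last $\ell$ dates.

**Assumption 1.** For fixed $c_0,C_0>0$ and all $t$, $c_0\mathrm{Id}\preceq n\,\mathbb EV_t\preceq C_0\mathrm{Id}$.

**Assumption 2.** For a fixed $\theta\in[0,1)$ and some $r\in(0,1]$, which may depend on $n$,
$$\mathbb E\|\Omega_\ell\|^2\le m\,r^2(\ell/n)^{2\theta}\qquad\text{whenever } r^{1/(1-\theta)}\le \ell/n\le1 .$$

Assumption 1 is Assumption 1(i) of Li and Liao. It allows $V_t$ itself to be singular, as it is in series regression. Assumption 2 holds if $\mathbb E\|\Omega_\ell\|_S^2\le r^2(\ell/n)^{2\theta}$. The case $\theta=0$ is a mean-square counterpart of their Assumption 1(ii). Weakly dependent volatility corresponds to $\theta=1/2$, and long memory to $\theta>1/2$.

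Set $\bar B_p=n\max_t\mathbb E\|X_t\|^p$ and
$$\rho_\theta(r)=\begin{cases}r^{1/(2-2\theta)},&\theta<1/2,\\ r\sqrt{\log(e/r)},&\theta=1/2,\\ r,&\theta>1/2.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2, there is $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ such that*
$$\mathbb E\|S_n-\widetilde S_n\|^2\le C\Big(m\,\rho_\theta(r)^2+\min\{\bar B_3,\ \bar B_4\log(e/r)\}\Big).$$
*The constant depends only on $c_0$, $C_0$ and $\theta$.*

**Comments.** (i) At $\theta=0$ the volatility contribution to the error is $(mr)^{1/2}$, as in (1.1). It is of smaller order for every $\theta>0$ as $r\to0$. The moment contribution is at most $\bar B_3^{1/2}$, with no extra factor of $m$.

(ii) Suppose that $m=o(n)$, that the coordinates of $n^{1/2}X_t$ have bounded fourth moments, and that the entries of $nV_t$ have uniformly summable autocovariances. Then $\mathbb E\|\Omega_\ell\|^2\le Cm^2\ell/n^2$, so we may take $\theta=1/2$ and $r=C\sqrt{m/n}$. Also $\bar B_4\le Cm^2/n$. Hence
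$$\|S_n-\widetilde S_n\|=O_p\big(m\sqrt{\log(n/m)/n}\big).$$
The condition $m^5=o(n)$ is thus relaxed to $m^2\log n=o(n)$.

We briefly describe the construction. The sum is embedded in a continuous martingale, which is Gaussian if its terminal quadratic variation is nonrandom. We cut the sample into blocks of roughly $n/2,n/4,\dots$ dates. At the end of each block we observe its excess quadratic variation. We then multiply the next block by a matrix close to the identity, chosen to cancel that excess on average. Cancelling an excess $D$ in a block with covariance of order $\lambda$ costs about $\|D\|^2/\lambda$ in mean square. A short final block is replaced by Gaussian noise that makes the total exact.

The resulting inequality needs neither of the assumptions above.

**Proposition 1.** *Let $I_1,\dots,I_{J+1}$ be consecutive intervals partitioning $\{1,\dots,n\}$, with $J\ge1$. Suppose that $\lambda_1\ge\dots\ge\lambda_J>0$ and $\Sigma(I_{j+1})\succeq\lambda_j\mathrm{Id}$ for $j\le J$. Put*
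$$\mathcal V=\sum_{j=1}^J\min\Big\{\frac{\|\Omega(I_j)\|^2}{\lambda_j},\|\Omega(I_j)\|_*\Big\},\qquad \mathcal L=\sum_{j=1}^J\sum_{t\in I_j}\mathbb E\min\Big\{\frac{\|X_t\|^4}{\lambda_j},\|X_t\|^2\Big\}.$$
*There is $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ such that, for an absolute constant $C$ and all $x\in(0,\infty]$,*
$$\mathbb E\big[\|S_n-\widetilde S_n\|^2\wedge x\big]\le C\big(\mathbb E[\mathcal V\wedge x]+\mathcal L+\operatorname{tr}\Sigma(I_{J+1})\big).$$

As a by-product, two blocks already improve (1.1) under its original hypotheses.

**Corollary 1.** *Suppose that Assumption 1 holds, that $B_n=o(m)$, and that $\|\Omega(\{1,\dots,h_n\})\|_S=O_p(r_n)$ for every sequence $h_n\le n$ with $h_n/n\to1$. Then there is $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ with*
$$\|S_n-\widetilde S_n\|=O_p\big((mr_n)^{1/2}+m^{1/6}B_n^{1/3}\big).$$

The restriction $B_n=o(m)$ is the range in which the second term beats the trivial bound $m^{1/2}$.

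### 2.2. Sharpness of the volatility term

**Theorem 2.** *For each $\theta\in[0,1)$ there are $c,r_0>0$ with the following property. For every $m\ge1$ and $r\in(0,r_0]$, and for arbitrarily large $n$, there are conditionally Gaussian martingale differences with*
$$\tfrac12\mathrm{Id}\preceq nV_t\preceq2\,\mathrm{Id},\qquad\|\Omega_\ell\|_S\le r(\ell/n)^\theta\quad\text{a.s. for all }t\text{ and }\ell,$$
*such that every $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ satisfies $\mathbb E\|S_n-\widetilde S_n\|^2\ge c\,m\,\rho_\theta(r)^2$.*

In these examples $\bar B_4\le Cm^2/n$, which is negligible for large $n$. Theorems 1 and 2 therefore identify the worst-case mean-square cost of volatility up to a constant, including the logarithm at $\theta=1/2$.

### 2.3. Strong approximation in general norms

Uniform inference often needs only the maximum norm, for which a Euclidean bound is wasteful. The next assumption lets us control the error in all directions.

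**Assumption 3.** (i) For fixed $q>4$ and $C_1$, $\mathbb E[|a^\top X_t|^q|\mathcal F_{t-1}]\le C_1(a^\top V_ta)^{q/2}$ for all $t$ and $a\in\mathbb R^m$. (ii) For some $\zeta\ge1$, $\operatorname{tr}V_t\le\zeta^2/n$ a.s. for all $t$. (iii) For some $r\in(0,1]$, $\mathbb E\|\Omega_\ell\|_S^2\le r^2\ell/n$ whenever $r^2\le\ell/n\le1$.

Both $\zeta$ and $r$ may depend on $n$.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold and that*
$$\delta_n^2\equiv r^2\log(e/r)+n^{-1}(\zeta\log n)^{2q/(q-2)}\to0 .$$
*Then there is $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ such that, for every sequence of nonrandom seminorms $\nu_n$ on $\mathbb R^m$,*
$$\nu_n(S_n-\widetilde S_n)=O_p\big(\delta_n\,\mathbb E\nu_n(\xi)\big),\qquad\xi\sim\mathcal N(0,\mathrm{Id}).$$
*In particular, $\|S_n-\widetilde S_n\|_\infty=O_p(\delta_n\sqrt{\log 2m})$.*

### 2.4. Uniform inference for series regression

Consider $Y_t=h(x_t)+u_t$, where $x_t\in\mathcal X$ is $\mathcal F_{t-1}$-measurable and may contain lags of $Y_t$. The errors $u_t$ are martingale differences with conditional variances $v_t$. Let $P=(p_1,\dots,p_m)^\top$ be a vector of basis functions and $P_t=P(x_t)$. Let $\hat b$ be the least-squares coefficient of $Y_t$ on $P_t$, and put $\hat h=P^\top\hat b$ and $\hat u_t=Y_t-\hat h(x_t)$. Define
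$$\widehat Q=\frac1n\sum_tP_tP_t^\top,\qquad\widehat\Sigma=\frac1n\sum_t\hat u_t^2P_tP_t^\top,\qquad\widehat\Theta=\widehat Q^{-1}\widehat\Sigma\widehat Q^{-1},\qquad\hat\sigma^2=P^\top\widehat\Theta P,$$
and $Q=\mathbb E\widehat Q$. Let $cv_\alpha$ be the $1-\alpha$ quantile, given the data, of
$$T^*=\sup_{x\in\mathcal X}|P(x)^\top\widehat\Theta^{1/2}\xi|/\hat\sigma(x),$$
where $\xi$ is an independent standard normal vector. The band $\hat h\pm n^{-1/2}cv_\alpha\hat\sigma$ is that of Li and Liao's Algorithm 1.

**Assumption 4.** The following hold with fixed constants.

(i) $v_t\ge c$ and $\mathbb E[|u_t|^q|\mathcal F_{t-1}]\le C$ for some $q>4$.

(ii) The sequence $(x_t,v_t)$ has $\beta$-mixing coefficients $\beta(s)\le Ce^{-cs}$.

(iii) $c\,\mathrm{Id}\preceq\mathbb E[P_tP_t^\top]\preceq C\,\mathrm{Id}$, and $cm\le\|P(x)\|^2\le Cm$ on $\mathcal X$.

(iv) For each $i$, at most $C$ indices $l$ have $p_ip_l\not\equiv0$. Moreover, $\|Q^{-1}\|_\infty\le C$.

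(v) $\sup_x|h(x)-P(x)^\top b^*|\le e_n$ for some nonrandom $b^*$.

Conditions (iii) and (iv) are the usual properties of normalized local bases such as B-splines.

**Theorem 4.** *Suppose that Assumption 4 holds, $m^{q/(q-2)}(\log n)^6=o(n)$ and $ne_n^2\log n=o(m)$. Then, for each $\alpha\in(0,1)$,*
$$\mathbb P\big(|\hat h(x)-h(x)|\le n^{-1/2}cv_\alpha\hat\sigma(x)\text{ for all }x\in\mathcal X\big)\to1-\alpha.$$

Up to logarithms, the coupling error behind this result is $(m^{q/(q-2)}/n)^{1/2}$. For such bases, the maximum-norm coupling of Cattaneo et al. (2025), which needs fewer moments, gives $(m^3/n)^{1/6}$. It gives $(m^2/n)^{1/4}$ when conditional third moments vanish.

## 3. Extension to mixingales

We now drop the martingale property. Let $X_1,\dots,X_n$ have mean zero, let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The variables need not be adapted or stationary. We keep the notation $S(I)$ and $\Sigma(I)$.

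**Assumption 5.** There are $\bar c\ge1$, which may depend on $n$, and a nonincreasing sequence $\psi_s\ge0$ with $\sum_{s\ge0}(1+s)^{1/2}\psi_s\le C_0$, such that the following hold for all coordinates $i,l$, all $s\ge0$ and all $t\le t'$.

(i) $\|\mathbb E_{t-s}X_t^{(i)}\|_4\le\bar c\,n^{-1/2}\psi_s$ and $\|X_t^{(i)}-\mathbb E_{t+s}X_t^{(i)}\|_4\le\bar c\,n^{-1/2}\psi_{s+1}$.

(ii) $\|\mathbb E_{t-s}[X_t^{(i)}X_{t'}^{(l)}]-\mathbb E[X_t^{(i)}X_{t'}^{(l)}]\|_2\le\bar c^2n^{-1}\psi_s$.

(iii) $\Sigma(I)\succeq c_0(|I|/n)\mathrm{Id}$ for every interval $I$ with $|I|\ge m$.

Condition (i) is Li and Liao's mixingale condition with four moments. Condition (ii) is their Assumption 7(ii), which they use for long-run covariance estimation. In contrast to their Theorem 4, nothing is assumed about the unobserved approximating martingale.

**Theorem 5.** *Under Assumption 5, there is $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ such that*
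$$\mathbb E\|S_n-\widetilde S_n\|^2\le C\,\bar c^4\,\frac{m^2}{n}\log\Big(e+\frac nm\Big),$$
*where $C$ depends only on $c_0$ and $C_0$.*

**Comment.** For bounded $\bar c$ and $m\le n$, the bound is optimal up to the logarithm, by the lattice argument of Zhai (2018). Let $d>m/2$ be the largest power of two not exceeding $m$. Take the $X_t$ i.i.d. The first $d$ coordinates of $n^{1/2}X_t$ form a uniformly chosen column of a Hadamard matrix, multiplied by a random sign. The other coordinates are independent signs. Assumption 5 holds with $\bar c=1$, and $\Sigma_n=\mathrm{Id}$. The first $d$ coordinates of $S_n$ lie in an orthogonal image of $\sqrt{d/n}\,\mathbb Z^d$. A standard Gaussian vector has mean squared distance at least $cd^2/n$ from this lattice.

## 4. Conclusion

For martingales with well-conditioned unconditional covariances, the cost of stochastic volatility is governed by its fluctuations near the end of the sample. We have found its exact worst-case order in mean square when these fluctuations follow a power law. For the mixingales of Section 3, the resulting rate matches that for independent data up to a factor $\sqrt{\log n}$. We have not determined whether that factor is needed there, nor whether Theorem 3 extends to mixingales.

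## Appendix A. Proofs

For a continuous vector martingale $N$, $\langle N\rangle$ denotes its matrix quadratic variation.

### A.1. The construction

For $\lambda>0$ and symmetric $D$, define the Huber-type functional
$$\Phi_\lambda(D)=\inf\big\{\|D'\|^2/\lambda+\|D''\|_*:\ D=D'+D'',\ D',D''\text{ symmetric}\big\}.$$
Let $[D]_\lambda$ be the matrix obtained by clipping the eigenvalues of $D$ to $[-\lambda/2,\lambda/2]$.

**Lemma A1.**

*(a) $\Phi_\lambda(D_1+D_2)\le2\Phi_\lambda(D_1)+2\Phi_\lambda(D_2)$. If $\|A\|_S\le3/2$, then $\Phi_\lambda(ADA^\top)\le6\Phi_\lambda(D)$.*

*(b) If $H$ is symmetric and $\|H\|_S\le1$, then $\operatorname{tr}(HD)\le\lambda\|H\|^2/4+\Phi_\lambda(D)$.*

*(c) $\Phi_\lambda(D)=\|[D]_\lambda\|^2/\lambda+\|D-[D]_\lambda\|_*$.*

*(d) If $\Gamma\succeq\lambda\mathrm{Id}$ and $\Gamma'\succeq0$, then $\|\Gamma'^{1/2}-\Gamma^{1/2}\|\le\lambda^{-1/2}\|\Gamma'-\Gamma\|$, and likewise for $\|\cdot\|_S$.*

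*Proof.* Part (a) follows from the definition. For (b), use $\operatorname{tr}(HD')\le\lambda\|H\|^2/4+\|D'\|^2/\lambda$ and $\operatorname{tr}(HD'')\le\|D''\|_*$. In (c), "$\le$" is immediate, and "$\ge$" is (b) with $H=2[D]_\lambda/\lambda$.

Part (d) is due to van Hemmen and Ando (1980). The difference $R=\Gamma'^{1/2}-\Gamma^{1/2}$ solves $\Gamma'^{1/2}R+R\Gamma^{1/2}=\Gamma'-\Gamma$. Hence $R=\int_0^\infty e^{-s\Gamma'^{1/2}}(\Gamma'-\Gamma)e^{-s\Gamma^{1/2}}ds$, which gives both bounds. ∎

**Embedding.** Put $\chi_0=V_1$ and $\chi_t=(X_t,V_{t+1})$, with $V_{n+1}=0$. Take a scalar Brownian motion $W$ and an independent normal variable $\eta_0$. Using regular conditional distributions, realize a copy of $(\chi_t)$ in which $\chi_0$ is a function of $\eta_0$, and $\chi_t$ is a function of $\chi_0,\dots,\chi_{t-1}$ and $W_t-W_{t-1}$. Let $(\mathcal G_s)$ be the augmented filtration generated by $\eta_0$ and $W$. Its martingales have continuous versions.

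The law of $X_t$ given $\mathcal G_{t-1}$ is its law given $(\chi_0,\dots,\chi_{t-1})$. In the original model this vector is $\mathcal F_{t-1}$-measurable, and it includes $V_t$. By iterated expectations, the conditional law has mean zero and covariance $V_t$, and it inherits Assumption 3(i) when that holds. Therefore $M_s=\mathbb E[S_n|\mathcal G_s]$ is a continuous martingale with $M_0=0$ and $M_t-M_{t-1}=X_t$. Set
$$\Xi_t=\langle M\rangle_t-\langle M\rangle_{t-1},\qquad\text{so that}\qquad\mathbb E[\Xi_t|\mathcal G_{t-1}]=V_t .$$

We construct the Gaussian vector on this space, enlarged by an independent $m$-dimensional Brownian motion $W'$ that runs during $[n,n+1]$. The transfer theorem (Kallenberg, 2002, Theorem 6.10) then reproduces its joint law with $S_n$ on an extension of the original space.

**Lemma A2.** *For every interval $I$ and $\lambda>0$,*
$$\mathbb E\,\Phi_\lambda\Big(\sum_{t\in I}(\Xi_t-V_t)\Big)\le C\sum_{t\in I}\mathbb E\min\{\|X_t\|^4/\lambda,\|X_t\|^2\}.$$

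*Proof.* Let $\tau_t=\operatorname{tr}\Xi_t$. Split $\Xi_t$ according to whether $\tau_t\le\lambda$, and center each part conditionally on $\mathcal G_{t-1}$. Use orthogonality for the small parts and the triangle inequality in nuclear norm for the large parts. This bounds the left side by $2\sum_{t\in I}\mathbb E\min\{\tau_t^2/\lambda,\tau_t\}$.

Fix $t$, and write $X'=X_t1\{\|X_t\|^2\le\lambda\}$ and $X''=X_t-X'$. Let $\tau'$ and $\tau''$ be the traces of the quadratic variations of $\mathbb E[X'|\mathcal G_s]$ and $\mathbb E[X''|\mathcal G_s]$ over $[t-1,t]$. Then $\tau_t\le2\tau'+2\tau''$. Considering which of $\tau',\tau''$ is larger gives
$$\min\{\tau_t^2/\lambda,\tau_t\}\le16\tau'^2/\lambda+4\tau''.$$

We have $\mathbb E\tau''\le\mathbb E\|X''\|^2$. Let $\tau'(s)$ be the running version of $\tau'$. Since $\mathbb E[\tau'-\tau'(s)|\mathcal G_s]\le\mathbb E[\|X'\|^2|\mathcal G_s]$,
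$$\mathbb E\tau'^2=2\,\mathbb E\int_{t-1}^t(\tau'-\tau'(s))\,d\tau'(s)\le2\,\mathbb E[\|X'\|^2\tau']<\infty .$$
The Cauchy–Schwarz inequality gives $\mathbb E\tau'^2\le4\mathbb E\|X'\|^4$, which completes the proof. ∎

**Lemma A3.** *Let $N$ be a continuous square-integrable martingale on $[0,n]$ with $N_0=0$, held constant after time $n$. Let $\Gamma\succ0$ be nonrandom. There is a continuous martingale $T$ with $T_0=0$ and $T_{n+1}\sim\mathcal N(0,\Gamma)$ such that*
$$\operatorname{tr}\langle N-T\rangle_{n+1}\le\|\Gamma-\langle N\rangle_n\|_* .$$
*On the event $\{\langle N\rangle_n\prec\Gamma\}$, moreover, $\langle N-T\rangle_{n+1}=\Gamma-\langle N\rangle_n$.*

*Proof.* We discard each direction once its variance is used up. Start with $\sigma_0=0$ and $K_0=\Gamma$. Given a stopping time $\sigma_i$ and $K_{\sigma_i}\succeq0$, let $\Pi_i$ be the orthogonal projection onto the range of $K_{\sigma_i}$. Continue with
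$$K_s=K_{\sigma_i}-\Pi_i(\langle N\rangle_s-\langle N\rangle_{\sigma_i})\Pi_i$$
until the first time $\sigma_{i+1}$ at which $K_s+\mathrm{Id}-\Pi_i$ is singular. Set $\sigma_{i+1}=n$ if this does not happen by time $n$. By continuity, $K_{\sigma_{i+1}}\succeq0$. The ranges are nested, and the rank drops at every step that ends before $n$. Thus $\sigma_{m+1}=n$.

Let $\Pi(s)=\Pi_i$ on $(\sigma_i,\sigma_{i+1}]$ and $N'=\int\Pi(s)\,dN_s$, so that $K_s=\Gamma-\langle N'\rangle_s$. Put $T=N'$ on $[0,n]$ and $T_s=N'_n+K_n^{1/2}W'_{s-n}$ afterwards. Then $\langle T\rangle_{n+1}=\Gamma$. For each $a$, the process $\exp(ia^\top T_s+a^\top\langle T\rangle_sa/2)$ is a bounded martingale, so $T_{n+1}\sim\mathcal N(0,\Gamma)$.

The remaining computations are pathwise. Let $U_i=\Pi_{i-1}-\Pi_i$ and $\bar\Pi=\Pi_{m+1}$. We have $U_iK_{\sigma_i}=0$, and $U_i\Pi(s)=U_i$ for $s\le\sigma_i$. Hence
$$\operatorname{tr}(U_i\langle N\rangle_{\sigma_i})=\operatorname{tr}(U_i\langle N'\rangle_{\sigma_i})=\operatorname{tr}(U_i\Gamma).$$
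Because $\mathrm{Id}-\Pi(s)=\sum_iU_i1\{s>\sigma_i\}$ is a projection,
$$\operatorname{tr}\langle N-N'\rangle_n=\sum_i\operatorname{tr}\big(U_i(\langle N\rangle_n-\langle N\rangle_{\sigma_i})\big)=\operatorname{tr}\big((\mathrm{Id}-\bar\Pi)(\langle N\rangle_n-\Gamma)\big).$$
Similarly, $\operatorname{tr}K_n=\operatorname{tr}(\bar\Pi K_n)=\operatorname{tr}(\bar\Pi(\Gamma-\langle N\rangle_n))$. Adding the two,
$$\operatorname{tr}\langle N-T\rangle_{n+1}=\operatorname{tr}\big((2\bar\Pi-\mathrm{Id})(\Gamma-\langle N\rangle_n)\big)\le\|\Gamma-\langle N\rangle_n\|_* .$$
If $\langle N\rangle_n\prec\Gamma$, no direction is discarded, and the last claim follows. ∎

The next lemma contains the feedback rule.

**Lemma A4.** *In the setting of Proposition 1, let $\Gamma_j=\Sigma(I_j)$, $G_j=\sum_{t\in I_j}\Xi_t$ and $\Delta_j=G_j-\Gamma_j$. There is a continuous martingale $Z$ with $Z_0=0$ such that $S_n-Z_{n+1}\sim\mathcal N(0,\Sigma_n)$ and*
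$$\operatorname{tr}\langle Z\rangle_{n+1}\le C\Big(\sum_{j\le J}\Phi_{\lambda_j}(\Delta_j)+\operatorname{tr}G_{J+1}+\operatorname{tr}\Gamma_{J+1}\Big).\tag{A.1}$$
*On the event that $\|\Delta_j\|_S\le\lambda_j/5$ for all $j\le J$, it also satisfies*
$$\|\langle Z\rangle_{n+1}\|_S\le C\Big(\sum_{j\le J}\|\Delta_j\|_S^2/\lambda_j+\|G_{J+1}\|_S+\|\Gamma_{J+1}\|_S\Big).\tag{A.2}$$

*Proof.* Set $A_1=\mathrm{Id}$ and $\bar D_0=0$. Define recursively
$$D_j=A_j\Delta_jA_j^\top,\qquad\bar D_j=[D_j]_{\lambda_j},\qquad A_{j+1}=(\Gamma_{j+1}-\bar D_j)^{1/2}\,\Gamma_{j+1}^{-1/2}.$$
The square root exists because $\Gamma_{j+1}-\bar D_j\succeq(\lambda_j/2)\mathrm{Id}$. Each $A_j$ is known at the start of block $j$.

For $2\le j\le J$, write
$$H_j=A_j-\mathrm{Id}=R_j\Gamma_j^{-1/2},\qquad R_j=(\Gamma_j-\bar D_{j-1})^{1/2}-\Gamma_j^{1/2}.$$
By Lemma A1(d), in both the Frobenius and the spectral norm,
$$\|R_j\|\le\lambda_{j-1}^{-1/2}\|\bar D_{j-1}\|,\qquad\|H_j\|\le\lambda_{j-1}^{-1}\|\bar D_{j-1}\|.\tag{A.3}$$
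In particular, $\|H_j\|_S\le1/2$ and $\|A_j\|_S\le3/2$. Lemma A1(a,c) then gives, for $j\le J$,
$$\|\bar D_j\|^2/\lambda_j+\|D_j-\bar D_j\|_*\le6\,\Phi_{\lambda_j}(\Delta_j).\tag{A.4}$$

Define $N$ by $dN=A_j\,dM$ during block $j\le J$, and $dN=0$ during block $J+1$. Since $A_jG_jA_j^\top=\Gamma_j-\bar D_{j-1}+D_j$, summation gives
$$\Sigma_n-\langle N\rangle_n=(\Gamma_{J+1}-\bar D_J)-\sum_{j\le J}(D_j-\bar D_j).\tag{A.5}$$
Also,
$$\langle M-N\rangle_n=\sum_{j=2}^J\big(R_j^2+H_j\Delta_jH_j^\top\big)+G_{J+1}.\tag{A.6}$$
Take $T$ from Lemma A3 with $\Gamma=\Sigma_n$, and let $Z=M-T$, with $M$ constant after time $n$. Then $S_n-Z_{n+1}=T_{n+1}$ and
$$\langle Z\rangle\preceq2\langle M-N\rangle+2\langle N-T\rangle .$$

We first prove (A.1). Apply Lemma A1(b) with $H=H_j^\top H_j$, and use (A.3) and $\lambda_j\le\lambda_{j-1}$, to get
$$\operatorname{tr}\big(R_j^2+H_j\Delta_jH_j^\top\big)\le2\|\bar D_{j-1}\|^2/\lambda_{j-1}+\Phi_{\lambda_j}(\Delta_j).$$
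By Lemma A3, (A.5) and $\|\bar D_J\|_*\le m\lambda_J/2\le\operatorname{tr}\Gamma_{J+1}/2$,
$$\operatorname{tr}\langle N-T\rangle_{n+1}\le\tfrac32\operatorname{tr}\Gamma_{J+1}+\sum_{j\le J}\|D_j-\bar D_j\|_* .$$
Together with (A.4) and (A.6), these bounds give (A.1).

On the event specified for (A.2), $\|D_j\|_S\le\frac94\|\Delta_j\|_S<\lambda_j/2$, so no clipping occurs. By (A.5) and Lemma A3, $\langle N-T\rangle_{n+1}=\Gamma_{J+1}-D_J\succ0$, and its spectral norm is at most $\frac32\|\Gamma_{J+1}\|_S$. By (A.3), the $j$th summand in (A.6) has spectral norm at most $2\|D_{j-1}\|_S^2/\lambda_{j-1}$. This proves (A.2). ∎

### A.2. Proofs for Section 2.1

**Proof of Proposition 1.** Take $\widetilde S_n=S_n-Z_{n+1}$. Stopping $Z$ when $\operatorname{tr}\langle Z\rangle$ reaches $x$ gives
$$\mathbb E[\|Z_{n+1}\|^2\wedge x]\le\mathbb E[\operatorname{tr}\langle Z\rangle_{n+1}\wedge x]+x\,\mathbb P(\operatorname{tr}\langle Z\rangle_{n+1}\ge x)\le2\,\mathbb E[\operatorname{tr}\langle Z\rangle_{n+1}\wedge x].$$
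For $x=\infty$, use the Itô isometry instead. We have $\Delta_j=\Omega(I_j)+\sum_{t\in I_j}(\Xi_t-V_t)$ and $\sum_j\Phi_{\lambda_j}(\Omega(I_j))\le\mathcal V$. The claim follows from (A.1), Lemma A1(a), Lemma A2 and $\mathbb EG_{J+1}=\Gamma_{J+1}$. ∎

**Dyadic blocks.** Given an integer $1\le\ell\le n/2$, let $J=\lfloor\log_2(n/\ell)\rfloor$. Put $\ell_j=2^{J-j}\ell$ and $s_j=\ell_j/n$ for $1\le j\le J$, with $\ell_0=n$ and $\ell_{J+1}=0$. The blocks are
$$I_j=\{t:\ n-\ell_{j-1}<t\le n-\ell_j\},\qquad1\le j\le J+1.$$
All have at least $\ell$ dates, and $|I_{J+1}|=\ell$. For $1\le j\le J$ we have $|I_j|\le3\ell_j$, $|I_{j+1}|\ge\ell_j/2$ and $\ell_{j-1}\le4\ell_j$. Under Assumption 1 we may take $\lambda_j=c_0s_j/2$.

**Proof of Theorem 1.** Let $\epsilon=\max\{r^{1/(1-\theta)},1/n\}$ and $\ell=\lceil n\epsilon\rceil$. For $p=3,4$, Jensen's inequality gives $\bar B_p\ge n(c_0m/n)^{p/2}\ge cm/n$. Also $r^{1/(1-\theta)}\le\rho_\theta(r)^2$. So $m\epsilon$ is at most a constant times the asserted bound. If $\ell>n/2$, then $\epsilon>1/4$ and an independent $\widetilde S_n$ suffices.

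Otherwise, use the dyadic blocks, for which $J\le C\log(e/r)$ and $\operatorname{tr}\Sigma(I_{J+1})\le Cm\epsilon$. Since $\Omega(I_j)=\Omega_{\ell_{j-1}}-\Omega_{\ell_j}$, Assumption 2 yields
$$\mathbb E\mathcal V\le Cmr^2\sum_{j\le J}s_j^{2\theta-1}\le Cm\rho_\theta(r)^2 .$$
Indeed, the sum is at most $C\epsilon^{2\theta-1}$, $J$ or $C$ in the three cases.

For $p=3,4$ we have $\min\{y^4/\lambda,y^2\}\le y^p\lambda^{1-p/2}$, so
$$\mathcal L\le C\bar B_p\sum_{j\le J}s_j^{2-p/2}.$$
This is at most $C\bar B_3$ for $p=3$ and $C\bar B_4J$ for $p=4$. Apply Proposition 1 with $x=\infty$. ∎

**Proof of Corollary 1.** Let $\epsilon=(B_n/m)^{2/3}\to0$. Jensen's inequality gives $\epsilon\ge cn^{-1/3}$. Take $J=1$, let $I_2$ consist of the last $\lceil n\epsilon\rceil$ dates, and put $\lambda_1=c_0\epsilon$. Then $\mathcal V\le m\|\Omega(I_1)\|_S=O_p(mr_n)$ and
$$\mathcal L+\operatorname{tr}\Sigma(I_2)\le C(B_n\epsilon^{-1/2}+m\epsilon)\le Cm^{1/3}B_n^{2/3}.$$
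Put $a_n=mr_n+m^{1/3}B_n^{2/3}$. Proposition 1 with $x=Ra_n$ gives
$$\mathbb P(\|S_n-\widetilde S_n\|^2>Ra_n)\le C\,\mathbb E[(\mathcal V/(Ra_n))\wedge1]+C/R .$$
The upper limit of the right side in $n$ tends to zero as $R\to\infty$. ∎

### A.3. Proof of Theorem 2

It suffices to treat $m=1$. For general $m$, take independent copies as coordinates and add the coordinatewise lower bounds.

**Step 1: the example.** Let $\kappa\ge4$ be a large absolute constant that is a perfect square, and let $r_0=\kappa^{\theta-1}$. Put $s_j=\kappa^{-j}$ and $\omega_j=\kappa^{j/2}$ for $j\ge1$. Let $J\ge1$ be the largest index with $s_J\ge r^{1/(1-\theta)}$, and put $s_0=1-\sum_{j=1}^Js_j\ge1/2$.

Define $\mathcal J=\{J\}$ if $\theta<1/2$, $\mathcal J=\{1,\dots,J\}$ if $\theta=1/2$, and $\mathcal J=\{1\}$ if $\theta>1/2$. Set $\eta_j=rs_j^{\theta-1}/8$ for $j\in\mathcal J$, and $\eta_j=0$ otherwise. Then $\eta_j\le1/8$.

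Let $n$ be a multiple of $\kappa^J$. Divide the dates into consecutive blocks $0,\dots,J$ of lengths $ns_j$, and let $Y_j$ be the partial sum at the end of block $j$. The increments are conditionally centered Gaussian. Their conditional variance is $1/n$ in block $0$, and $(1+\eta_j\cos(\omega_jY_{j-1}))/n$ in block $j\ge1$.

With $u=\ell/n$, we have $|\Omega_\ell|\le2\sum_j\eta_j\min\{s_j,u\}$. If $\mathcal J$ is a singleton, this is at most $ru^\theta$, because $\min\{s,u\}\le s^{1-\theta}u^\theta$. If $\theta=1/2$, it equals $(r/4)\sum_j\min\{s_j^{1/2},us_j^{-1/2}\}\le ru^{1/2}$, by summing two geometric series.

**Step 2: Fourier coefficients.** Let $v_l=s_l(1+\eta_l\cos(\omega_lY_{l-1}))$ and $\bar v_l=\mathbb Ev_l$. Let $Z\sim\mathcal N(0,\Sigma_n)$. Put $w_l(\omega)=\exp(-\omega^2\sum_{i>l}\bar v_i/2)$. Telescoping $w_l(\omega)\mathbb E\cos(\omega Y_l)$ gives
$$\mathbb E\cos(\omega S_n)-\mathbb E\cos(\omega Z)=\sum_{l=1}^Jw_l(\omega)\,\mathbb E\big[\cos(\omega Y_{l-1})\big(e^{-\omega^2v_l/2}-e^{-\omega^2\bar v_l/2}\big)\big].$$
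For $j\in\mathcal J$, let $d_j$ be this quantity at $\omega=\omega_j$.

Consider first the term $l=j$. Write $\gamma=\cos(\omega_jY_{j-1})$, $\mu=\mathbb E\gamma$ and $g(y)=e^{-(1+\eta_jy)/2}$. The sum over block $j-1$ is conditionally Gaussian with variance at least $\kappa^{1-j}/2$. Hence $|\mu|$ and $|\mathbb E\cos(2\omega_jY_{j-1})|$ are at most $e^{-\kappa/4}$, and $\operatorname{Var}(\gamma)$ is close to $1/2$. On $[-1,1]$ we have $\eta_j/4\le-g'\le\eta_j/2$. So, for large $\kappa$,
$$\mathbb E[\gamma(g(\gamma)-g(\mu))]\le-\tfrac14\eta_j\operatorname{Var}(\gamma)+|\mu|\eta_j\le-\eta_j/10 .$$
Also $w_j(\omega_j)\ge1/2$, so this term is at most $-\eta_j/20$.

For $l\ne j$ we have $\eta_l\le\eta_j\kappa^{(l-j)/2}$, $|v_l-\bar v_l|\le2s_l\eta_l$ and $v_l,\bar v_l\ge s_l/2$. By the mean value theorem, the absolute values of these terms sum to at most
$$\sum_{l\ne j}\eta_l\kappa^{j-l}e^{-\kappa^{j-l}/4}\le\eta_j\sum_{i\in\mathbb Z\setminus\{0\}}\kappa^{i/2}e^{-\kappa^i/4}\le\eta_j/40,$$
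again for large $\kappa$. Thus $|d_j|\ge\eta_j/40$.

**Step 3: a test function.** Let $f(y)=\sum_{j\in\mathcal J}d_j\omega_j^{-2}\cos(\omega_jy)$ and $\Lambda^2=\sum_{j\in\mathcal J}d_j^2\omega_j^{-2}$. The frequencies are distinct integers, so
$$\mathbb Ef(S_n)-\mathbb Ef(Z)=\Lambda^2,\qquad\int_0^{2\pi}f'^2=\pi\Lambda^2 .$$
The function $f^*(z)=\sup_{y\ne z}|f(y)-f(z)|/|y-z|$ is bounded by the Hardy–Littlewood maximal function of $f'$. The $L_2$ maximal inequality on the circle gives $\int_0^{2\pi}f^{*2}\le C\Lambda^2$. Since $\Sigma_n\in[1/2,2]$, the law of $Z$ modulo $2\pi$ has a bounded density, and $\|f^*(Z)\|_2\le C\Lambda$.

For every coupling of $S_n$ and $Z$, therefore,
$$\Lambda^2\le\mathbb E[|S_n-Z|f^*(Z)]\le C\Lambda\|S_n-Z\|_2 .$$
It follows that
$$\mathbb E|S_n-Z|^2\ge c\Lambda^2\ge cr^2\sum_{j\in\mathcal J}s_j^{2\theta-1}\ge c\rho_\theta(r)^2 .$$
The last step uses $s_J<\kappa r^{1/(1-\theta)}$ when $\theta<1/2$, and $J\ge c\log(e/r)$ when $\theta=1/2$. ∎

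### A.4. Proof of Theorem 3

Write $L=\log n$. We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). For a sum $F$ of symmetric $m\times m$ martingale differences with spectral norms at most $b$ and predictable quadratic variation $\mathcal W$, it gives
$$\mathbb P(\|F\|_S\ge y,\ \|\mathcal W\|_S\le\sigma^2)\le2m\exp\big(-y^2/(2\sigma^2+2by/3)\big).\tag{A.7}$$

**Lemma A5.** *Suppose that Assumption 3(i,ii) holds, $m\le n$ and $n\ge3$. Fix $C_2>0$. For an interval $I$, put $s=|I|/n$ and $b=\zeta^2(|I|L^2)^{2/q}/n$. With probability at least $1-CL^{-2}$, either $\|\sum_{t\in I}V_t\|_S>C_2s$ or*
$$\Big\|\sum_{t\in I}(\Xi_t-V_t)\Big\|_S\le C\big(\zeta\sqrt{sL/n}+bL\big).$$
*The same holds with $X_tX_t^\top$ in place of $\Xi_t$.*

*Proof.* The Burkholder–Davis–Gundy and Doob inequalities give
$$\mathbb E[(a^\top\Xi_ta)^{q/2}|\mathcal G_{t-1}]\le C(a^\top V_ta)^{q/2}.$$
For $X_tX_t^\top$ this holds by assumption, and the rest of the proof is identical.

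Apply Minkowski's inequality over the coordinate vectors to get $\mathbb E[(\operatorname{tr}\Xi_t)^{q/2}|\mathcal G_{t-1}]\le C(\zeta^2/n)^{q/2}$. Since $\Xi_t^2\preceq(\operatorname{tr}\Xi_t)\Xi_t$, the Cauchy–Schwarz inequality yields
$$\mathbb E[\Xi_t^2|\mathcal G_{t-1}]\preceq C(\zeta^2/n)V_t .$$

Replace $\Xi_t$ by $\Xi_t1\{\operatorname{tr}\Xi_t\le b\}$. This changes some term with probability at most $C|I|(\zeta^2/(nb))^{q/2}=CL^{-2}$. It changes the sum of the conditional means by at most $C|I|(\zeta^2/n)^{q/2}b^{1-q/2}=CbL^{-2}$ in spectral norm. Apply (A.7) to the centered truncated terms, with $\sigma^2=C\zeta^2s/n$ and $y=C'(\sigma\sqrt L+bL)$. For large $C'$, the probability bound is at most $2/n$. ∎

We now prove the theorem. For large $n$ we have $m\le\zeta^2/c_0\le n$. Use the dyadic blocks with $\ell=\lceil n\delta_n^2\rceil$, so that $J\le C\min\{L,\log(e/r)\}$. For the last block, read $\ell_j$ and $s_j$ below as $\ell$ and $\ell/n$.

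Assumption 3(iii) gives $\mathbb E\|\Omega(I_j)\|_S^2\le Cr^2s_j$ for $j\le J+1$. Hence
$$\sum_{j\le J}\|\Omega(I_j)\|_S^2/\lambda_j=O_p(r^2J)=O_p(\delta_n^2).$$
Moreover,
$$\mathbb P\big(\|\Omega(I_j)\|_S>c_0s_j/20\text{ for some }j\le J+1\big)\le Cr^2/\delta_n^2\le C/\log(e/r)\to0 .$$
Outside this event, $\|\sum_{t\in I_j}V_t\|_S\le Cs_j$ for all $j$. Lemma A5 and a union bound show that, with probability tending to one, all blocks satisfy
$$\Big\|\sum_{t\in I_j}(\Xi_t-V_t)\Big\|_S\le C\varepsilon_j,\qquad\varepsilon_j=\zeta\sqrt{s_jL/n}+\zeta^2L^{1+4/q}\ell_j^{2/q}/n .$$

Our choice of $\ell$ ensures $\ell\ge\ell^{1-2/q}\ge\zeta^2L^2$. Since $q>4$, it follows that $\max_j\varepsilon_j/s_j\le L^{-1/2}+L^{4/q-1}\to0$, and that
$$\sum_{j\le J}\frac{\varepsilon_j^2}{s_j}\le\frac{2J\zeta^2L}{n}+\frac{2\ell}{n}\sum_{j\le J}(\ell/\ell_j)^{1-4/q}\le C\delta_n^2 .$$
So, with probability tending to one, the event required for (A.2) occurs and $\|G_{J+1}\|_S\le C\delta_n^2$. We conclude that $\|\langle Z\rangle_{n+1}\|_S=O_p(\delta_n^2)$.

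Let $Z^R$ be the terminal value of $Z$ stopped when $\|\langle Z\rangle\|_S$ reaches $R\delta_n^2$. The exponential supermartingale gives $\mathbb E\exp(a^\top Z^R)\le\exp(R\delta_n^2\|a\|^2/2)$ for all $a$.

Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3) implies that a vector $F$ with $\mathbb Ee^{a^\top F}\le e^{\|a\|^2/2}$ for all $a$ satisfies
$$\mathbb E\sup_{a\in\mathcal A}a^\top F\le C\,\mathbb E\sup_{a\in\mathcal A}a^\top\xi$$
for every bounded set $\mathcal A$. Every seminorm is such a supremum, so $\mathbb E\nu_n(Z^R)\le CR^{1/2}\delta_n\mathbb E\nu_n(\xi)$. Finally, $\limsup_n\mathbb P(Z^R\ne Z_{n+1})\to0$ as $R\to\infty$. Markov's inequality completes the proof. ∎

### A.5. Proof of Theorem 4

Put $L=\log n$ and $\bar\delta^2=m^{q/(q-2)}L^4/n$, so that $\bar\delta L\to0$. Let $X_t=n^{-1/2}P_tu_t$. Assumptions 1 and 3(i,ii) hold with $\zeta^2=Cm$.

**Step 1: volatility.** Let $F_t$ be either $P_tP_t^\top$ or $v_tP_tP_t^\top$. Then $\|F_t\|_S\le Cm$ and $\|\mathbb EF_t^2\|_S\le Cm$. Take an interval $I$ with $|I|\ge mL^2$. Split it into residue classes modulo $k=\lceil C'L\rceil$, where $C'$ is chosen so that $\beta(k)\le n^{-6}$. The joint law of each class is within total variation $n\beta(k)$ of the product of its marginals (Yu, 1994).

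Each class has at most $C|I|/L$ terms. By (A.7) for independent terms, its centered sum has spectral norm at most $C\sqrt{m|I|}$ outside an event of probability $2n^{-5}$. On the exceptional events, use the deterministic bound $Cmn\le Cn^2$ for the full sum. This gives
$$\mathbb E\Big\|\sum_{t\in I}(F_t-\mathbb EF_t)\Big\|_S^2\le CmL^2|I| .$$
Thus Assumption 3(iii) holds with $r^2=CmL^2/n$, and $\|\widehat Q-Q\|_S=O_p(\bar\delta)$. Theorem 3 yields $\|S_n-\widetilde S_n\|_\infty=O_p(\bar\delta L^{1/2})$. Also $\|\widetilde S_n\|_\infty=O_p(L^{1/2})$.

**Step 2: the estimator.** Each row of $\widehat Q-Q$ has boundedly many nonzero entries, so $\|\widehat Q-Q\|_\infty=O_p(\bar\delta)$. By Assumption 4(iv), $\|\widehat Q^{-1}-Q^{-1}\|_\infty=O_p(\bar\delta)$.

Assumption 4(iii,iv) also gives $|P(x)^\top w|\le Cm^{1/2}\|w\|_\infty$ and
$$|p_i(x)|\le Cm^{-1/2}\sum_{l:\,p_ip_l\not\equiv0}p_l(x)^2 .$$
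The latter implies
$$\Big\|n^{-1/2}\sum_tP_t\big(h(x_t)-P_t^\top b^*\big)\Big\|_\infty\le C(n/m)^{1/2}e_n\|\widehat Q\|_S=o_p(L^{-1/2}).$$
Consequently,
$$\|n^{1/2}(\hat b-b^*)-Q^{-1}\widetilde S_n\|_\infty=o_p(L^{-1/2}),\tag{A.8}$$
and $\varrho\equiv\sup_x|\hat h(x)-h(x)|=O_p(\sqrt{mL/n})=O_p(\bar\delta)$.

**Step 3: standard errors.** Lemma A5 and Step 1 give
$$\Big\|\sum_tX_tX_t^\top-\Sigma_n\Big\|_S=O_p\big(\bar\delta+mL^2n^{2/q-1}\big)=O_p(\bar\delta),$$
because $mL^2n^{2/q-1}\le\bar\delta^{2-4/q}$. Since $|\hat u_t^2-u_t^2|\le\varrho(1+u_t^2)+\varrho^2$, also $\|\widehat\Sigma-\Sigma_n\|_S=O_p(\bar\delta)$.

Put $\Theta=Q^{-1}\Sigma_nQ^{-1}$ and $\sigma^2=P^\top\Theta P$, so that $cm\le\sigma^2\le Cm$. Then $\sup_x|\hat\sigma/\sigma-1|=O_p(\bar\delta)$. By Lemma A1(d), $\|\widehat\Theta^{1/2}-\Theta^{1/2}\|_S=O_p(\bar\delta)$. Conditioning on the data gives $\|(\widehat\Theta^{1/2}-\Theta^{1/2})\xi\|_\infty=O_p(\bar\delta L^{1/2})$.

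**Step 4: coverage.** Define
$$\widehat T=\sup_x\frac{n^{1/2}|\hat h-h|}{\hat\sigma},\qquad\widetilde T=\sup_x\frac{|P^\top Q^{-1}\widetilde S_n|}{\sigma},\qquad T^\circ=\sup_x\frac{|P^\top\Theta^{1/2}\xi|}{\sigma}.$$
By (A.8) and Step 3, both $\widehat T-\widetilde T$ and $T^*-T^\circ$ are $o_p(L^{-1/2})$. The variables $\widetilde T$ and $T^\circ$ have a common distribution function $\mathsf F_n$, and $T^\circ$ is independent of the data.

The absolute supremum $\widetilde T$ of a separable centered Gaussian process with unit variances satisfies
$$\sup_z\mathbb P(|\widetilde T-z|\le\epsilon)\le4\epsilon(1+\mathbb E\widetilde T)$$
(Chernozhukov et al., 2014, Corollary 2.1). Here $\mathbb E\widetilde T\le CL^{1/2}$. Hence the distribution function of $\widehat T$, and the conditional distribution function of $T^*$, differ uniformly from $\mathsf F_n$ by $o(1)$ and $o_p(1)$, respectively.

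Since $\mathsf F_n$ is continuous, for each small $\epsilon>0$ the value $cv_\alpha$ lies between its $1-\alpha-\epsilon$ and $1-\alpha+\epsilon$ quantiles with probability tending to one. It follows that $\mathbb P(\widehat T\le cv_\alpha)\to1-\alpha$. ∎

### A.6. Proof of Theorem 5

Put $a=\bar c\,n^{-1/2}$. In Steps 1–3, bounds on $L_p$ norms of vectors and matrices are understood entry by entry.

**Step 1: martingale approximation.** In the spirit of Gordin (1969), let $X_t^*=\mathbb E_tS_n-\mathbb E_{t-1}S_n$. Starred symbols refer to these martingale differences. For $0\le p\le n$, define
$$R_p=R_p^+-R_p^-,\qquad R_p^+=\sum_{t>p}\mathbb E_pX_t,\qquad R_p^-=\sum_{t\le p}(X_t-\mathbb E_pX_t).$$
Then $X_t^*=X_t+R_t-R_{t-1}$. By Assumption 5(i), each of $X_t$, $R_p^\pm$ and $X_t^*$ has $L_4$ norm at most $Ca$. Burkholder's inequality gives $\|S^*(I)\|_4\le Ca|I|^{1/2}$.

For $I=\{p+1,\dots,p'\}$, we claim that
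$$\big\|\mathbb E_p[S^*(I)S^*(I)^\top]-\mathbb E_p[S(I)S(I)^\top]\big\|_2\le Ca^2.\tag{A.9}$$
Since $S(I)=S^*(I)-R_{p'}+R_p$, it suffices to bound the conditional cross moments of $S^*(I)$ with the four vectors $R_p^\pm$ and $R_{p'}^\pm$. Those with $R_p^+$ and $R_{p'}^-$ vanish, because $R_p^+$ is $\mathcal F_p$-measurable and $\mathbb E_{p'}R_{p'}^-=0$. For the other two, let $\Psi_k=\sum_{s\ge2^k}\psi_s$.

For $R_{p'}^+$, split $I$ into the pieces $\{t\in I:2^k\le p'+1-t<2^{k+1}\}$. The martingale sum over piece $k$ is $\mathcal F_{p'+1-2^k}$-measurable. We may therefore replace $R_{p'}^+$ by $\mathbb E_{p'+1-2^k}R_{p'}^+$, whose $L_4$ norm is at most $a\Psi_k$.

For $R_p^-$, use the pieces $\{t\in I:2^k\le t-p<2^{k+1}\}$. The martingale sum over piece $k$ has mean zero given $\mathcal F_{p+2^k-1}$. We may therefore replace $R_p^-$ by $\sum_{t\le p}(X_t-\mathbb E_{p+2^k-1}X_t)$, whose $L_4$ norm is also at most $a\Psi_k$.

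By Hölder's inequality, both cross moments have $L_2$ norm at most
$$Ca^2\sum_{k\ge0}2^{k/2}\Psi_k\le Ca^2\sum_ss^{1/2}\psi_s\le Ca^2.$$
This proves (A.9).

**Step 2: forecasts of the volatility.** Let $t=p+s$ with $s\ge1$, let $t'\ge t$, and put $k=\lfloor(t'-t)/2\rfloor$. We have
$$\mathbb E_p[X_tX_{t'}^\top]=\mathbb E_p[(X_t-\mathbb E_{t+k}X_t)X_{t'}^\top]+\mathbb E_p[(\mathbb E_{t+k}X_t)(\mathbb E_{t+k}X_{t'})^\top].$$
By Assumption 5(i), this has $L_2$ norm at most $Ca^2\psi_k$. Combined with Assumption 5(ii), its centered version has norm at most $Ca^2\psi_{\max\{s,k\}}$.

At most $Cj$ pairs $(t,t')$ have $\max\{s,k\}=j$. Sum over the pairs in $I$, and use (A.9) together with $\mathbb E_p[S^*(I)S^*(I)^\top]=\mathbb E_p\sum_{t\in I}V_t^*$. This gives
$$\|\mathbb E_p\Omega^*(I)\|_2\le g(|I|),\qquad g(\ell)=Ca^2\Big(1+\sum_{j\le\ell}j\psi_j\Big).$$

**Step 3: fluctuation of the volatility.** We use a dyadic argument of the type in Peligrad and Utev (2005). For an interval $U=\{p+1,\dots,p'\}$, put $\omega(U)=\mathbb E_p\Omega^*(U)$. Cut $I$ from the left into pieces of length $2^k$, the last possibly shorter. Let $F_k$ be the sum of $\omega$ over these pieces. Because $V_t^*$ is predictable, $F_0=\Omega^*(I)$.

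Suppose that a piece at level $k+1$ starts at $p+1$ and consists of two pieces $U,U'$ at level $k$, in that order. It contributes $\omega(U')-\mathbb E_p\omega(U')$ to $F_k-F_{k+1}$. A piece that is not subdivided contributes nothing. These contributions are orthogonal, and there are at most $|I|2^{-k}$ of them. Hence
$$\|F_k-F_{k+1}\|_2\le(|I|2^{-k})^{1/2}g(2^k).$$
At the first level with $2^k\ge|I|$, we have $\|F_k\|_2\le g(2^k)\le(2|I|2^{-k})^{1/2}g(2^k)$. Therefore
$$\|\Omega^*(I)\|_2\le C|I|^{1/2}\sum_{k\ge0}2^{-k/2}g(2^k)\le Ca^2|I|^{1/2}\Big(1+\sum_jj^{1/2}\psi_j\Big)\le Ca^2|I|^{1/2}.$$

**Step 4: coupling.** Returning to Frobenius norms, we have shown that
$$\mathbb E\|\Omega^*(I)\|^2\le Ca^4m^2|I|,\qquad\mathbb E\|X_t^*\|^4\le Ca^4m^2,\qquad\|\Sigma^*(I)-\Sigma(I)\|\le Ca^2m .$$
The last bound follows by taking expectations in (A.9).

Let $\ell=\lceil C'\bar c^2m\rceil$. For large $C'$, Assumption 5(iii) gives $\Sigma^*(I)\succeq c_0|I|(2n)^{-1}\mathrm{Id}$ whenever $|I|\ge\ell$. If $\ell>n/2$, then $\operatorname{tr}\Sigma_n\le Ca^2mn\le C\bar c^4m^2/n$, and an independent Gaussian vector suffices.

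Otherwise, apply Proposition 1 to $(X_t^*)$ with the dyadic blocks and $\lambda_j=c_0s_j/4$. Each block contributes at most $Ca^4m^2n$ to $\mathbb E\mathcal V+\mathcal L$, and $J\le\log_2(n/m)$. Also $\operatorname{tr}\Sigma^*(I_{J+1})\le Ca^2m\ell\le C\bar c^4m^2/n$. We obtain $\widetilde S_n^*\sim\mathcal N(0,\Sigma_n^*)$ with
$$\mathbb E\|S_n^*-\widetilde S_n^*\|^2\le C\bar c^4m^2n^{-1}\log(e+n/m).$$

Finally, put $\widetilde S_n=\Sigma_n^{1/2}(\Sigma_n^*)^{-1/2}\widetilde S_n^*$, which has law $\mathcal N(0,\Sigma_n)$. Lemma A1(d) gives $\mathbb E\|\widetilde S_n-\widetilde S_n^*\|^2\le Ca^4m^2$, and $\mathbb E\|S_n-S_n^*\|^2=\mathbb E\|R_n-R_0\|^2\le Ca^2m$. Both are at most $C\bar c^4m^2/n$. ∎

## References

Belloni, A., Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Some new asymptotic theory for least squares series: Pointwise and uniform results. J. Econometrics 186, 345–366.

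Belloni, A., Oliveira, R.I., 2018. A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.

Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. Ann. Probab. 10, 672–688.

Bonis, T., 2026. Wasserstein rates in the multivariate martingale central limit theorem. arXiv:2612.18228.

Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2025. Yurinskii's coupling for martingales. Ann. Statist. 53. arXiv:2210.00362.

Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2026. Higher-order Yurinskii coupling. arXiv:2611.41795.

Chernozhukov, V., Chetverikov, D., Kato, K., 2014. Anti-concentration and honest, adaptive confidence bands. Ann. Statist. 42, 1787–1818.

Dedecker, J., Merlevède, F., Rio, E., 2009. Rates of convergence for minimal distances in the central limit theorem under projective criteria. Electron. J. Probab. 14, 978–1011.

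Dedecker, J., Merlevède, F., Rio, E., 2022. Rates of convergence in the central limit theorem for martingales in the non stationary setting. Ann. Inst. Henri Poincaré Probab. Stat. 58, 945–966.

Eldan, R., Mikulincer, D., Zhai, A., 2020. The CLT in high dimensions: Quantitative bounds via martingale embedding. Ann. Probab. 48, 2494–2524.

Fang, X., Koike, Y., Su, Z.-Y., 2026. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

Fang, X., Su, Z.-Y., Wang, J., Wang, X., 2026. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

Gordin, M.I., 1969. The central limit theorem for stationary processes. Soviet Math. Dokl. 10, 1174–1176.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.

van Hemmen, J.L., Ando, T., 1980. An inequality for trace ideals. Comm. Math. Phys. 76, 143–148.

Kallenberg, O., 2002. Foundations of Modern Probability, second ed. Springer.

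Li, J., Liao, Z., 2020. Uniform nonparametric inference for time series. J. Econometrics 219, 38–51.

Liu, M., Yang, J., Zhou, Z., 2025. Wasserstein and convex Gaussian approximations for non-stationary time series of diverging dimensionality. arXiv:2506.08723.

Mies, F., Steland, A., 2023. Sequential Gaussian approximation for nonstationary time series in high dimensions. Bernoulli 29, 3114–3140.

Mourrat, J.-C., 2013. On the rate of convergence in the martingale central limit theorem. Bernoulli 19, 633–645.

Peligrad, M., Utev, S., 2005. A new maximal inequality and invariance principle for stationary sequences. Ann. Probab. 33, 798–815.

Tropp, J.A., 2011. Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16, 262–270.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab. 22, 94–116.

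Yurinskii, V.V., 1978. On the error of the Gaussian approximation for convolutions. Theory Probab. Appl. 22, 236–247.

Zhai, A., 2018. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields 170, 821–845.

Zhang, Y., Xie, Q., 2026. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
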